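# On Solving Non-Convex Quadratically Constrained Quadratic Programs via Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (GNNs) on the tripartite graph of a quadratically constrained quadratic program (QCQP) are known to represent convex instances, with no bound on network size, and to fail on non-convex ones. We show that, given Gaussian node noise and global sums, a network of constant width solves non-convex QCQPs globally, up to an additive error. Consider $m$ arbitrary quadratic constraints of norm at most one on the unit ball of $\mathbb R^n$. A run of $\mathrm{poly}(\log m,1/\varepsilon)\log n$ layers finds an $\varepsilon$-feasible, $\varepsilon$-optimal point with probability $m^{-O(1/\varepsilon^2)}$, independently of $n$. Repeating the run gives a randomized polynomial-time approximation scheme for any number of constraints, which takes nearly linear time for fixed $m$ and $\varepsilon$. The exponent $1/\varepsilon^2$ is optimal under Gap-ETH. For networks without randomness, we determine the required Weisfeiler–Leman order up to a factor $\log m$, and show that it is $\Theta(m)$ when no error is allowed.

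## 1 Introduction

*Quadratically constrained quadratic programs* (QCQPs) minimize a quadratic function under quadratic inequalities. Many instances of practical interest are non-convex, including those in beamforming and localization (Luo et al., 2010). Their feasible sets can be disconnected, and their local minima can be far from optimal.

Global guarantees are available in a few regimes. The trust-region problem, whose only constraint is a ball, can be approximated in nearly linear time (Hazan and Koren, 2016). Algebraic methods handle $m$ constraints in $n$ variables to high precision, but the exponent of $n$ in their running time grows with $m$ (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). When $m$ is part of the input, the standard tool is semidefinite relaxation. For centered ellipsoids, rounding it loses a factor $O(\log m)$ (Nemirovski et al., 1999). For positive semidefinite constraint matrices, it reaches relative accuracy $\varepsilon$ if one accepts a matrix of rank $O(\varepsilon^{-2}\log m)$ in place of a vector (So et al., 2008).

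The theory of *graph neural networks* (GNNs) for optimization has also relied on convexity. GNNs represent linear programs (Chen et al., 2023a), convex quadratic programs (Chen et al., 2024) and, at higher order, semidefinite programs (Qian and Morris, 2026). They can also solve semidefinite relaxations of combinatorial problems (Yau et al., 2024). Random features give universality for any fixed input size (Abboud et al., 2021; Chen et al., 2023b), but they do so by identifying the whole instance, which gives no efficient network.

Wu et al. (2025) introduced a tripartite graph for QCQPs. They proved that message-passing GNNs (MP-GNNs) on this graph are universal for convex instances and fail on non-convex ones. They left open which networks can handle non-convex QCQPs, and how many parameters a given accuracy requires. We address both questions by asking *whether a small GNN can find near-global optima of non-convex QCQPs of every size*. Our contributions are as follows.

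- **A network of constant size.** A fixed list of randomized tripartite layers, applied polylogarithmically many times, solves every normalized QCQP to accuracy $\varepsilon$ with probability $m^{-O(1/\varepsilon^2)}$ (Theorem 1).
- **An optimal approximation scheme.** Repetition gives an algorithm whose running time is $m^{O(1/\varepsilon^2)}$ times a nearly linear function of the input size (Corollary 1). Under Gap-ETH, no algorithm has a smaller exponent, up to a constant factor (Theorem 2). We know of no earlier polynomial-time scheme for this problem, and of no earlier nearly linear one for every fixed $m$.
- **Deterministic networks.** The Weisfeiler–Leman order needed for accuracy $\varepsilon$ lies between $\Omega(\min\{m,\varepsilon^{-2}\})$ and $O(\min\{m,\varepsilon^{-2}\log m\})$, regardless of $n$ (Theorem 3).

Several ingredients have precedents. Small steps along the bottom eigenvector of a Hessian are used by Subag (2021) for spin glasses and by Pesenti and Vladu (2023) for discrepancy. Alternating between rounding and learning something about the solution is the theme of Barak et al. (2011, 2017). Karnin et al. (2012) use a perceptron argument with guessed updates to solve the constraints $|\langle p^i,x\rangle|\ge\theta$ in time $m^{O(1/\theta^2)}$, which is the closest earlier scheme that we know. The new step is Lemma 1, which obtains a useful update from a failed attempt on an arbitrary quadratic system, with no loss in the dimension.

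### Notations

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Projection onto the unit ball is $\operatorname{proj}(y)=y/\max\{1,\|y\|\}$. The letters $c,C$ denote positive absolute constants.

## 2 Graph Representation of QCQPs

### 2.1 Normalized QCQPs

For $m\ge1$, we study

$$\min_{\|x\|\le1}\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0\quad\forall i\in[m],\qquad f_i(x)=\tfrac12x^\top Q^ix+(p^i)^\top x+b^i. \tag{2.1}$$

The matrices $Q^i$ are symmetric and may be indefinite, and $b^0=0$. We denote the optimal value by $\Phi_{\rm opt}$. The size $|\mathcal I|$ of an instance is $n+m$ plus its number of nonzero coefficients.

**Definition 1 (Normalized instances and $\varepsilon$-solutions).** Problem (2.1) is *normalized* if $\|Q^i\|,\|p^i\|,|b^i|\le1$ for $0\le i\le m$. A point $x$ is *$\varepsilon$-feasible* if $\|x\|\le1$ and $f_i(x)\le\varepsilon$ for all $i\in[m]$. It is an *$\varepsilon$-solution* if also $f_0(x)\le\Phi_{\rm opt}+\varepsilon$.

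Any QCQP whose feasible set lies in a known ball $\|x\|\le R$ can be normalized by rescaling. The tolerance for $f_i$ is then $\varepsilon\max\{R^2\|Q^i\|,R\|p^i\|,|b^i|\}$. Finite variable bounds count as constraints.

### 2.2 Tripartite representation

The graph of Wu et al. (2025) has a node $u_j$ for each variable and a node $c_i$ for each constraint. It also has a node $v_{jk}$ for each monomial $x_jx_k$, $j\le k$, that occurs in the instance. The edges and their weights are:

- $v_{jk}$ is joined to $u_j$ and $u_k$ with weight $1$ if $j<k$, and $v_{jj}$ is joined to $u_j$ with weight $2$.
- $v_{jk}$ is joined to $c_i$ with weight $2Q^i_{jk}$ if $j<k$, and with weight $Q^i_{jj}$ if $j=k$.
- $u_j$ is joined to $c_i$ with weight $p^i_j$.

Edges of weight zero are omitted. The feature of $c_i$ is $b^i$. The feature of $u_j$ or $v_{jk}$ is the weight that its edge to a node $c_0$ for the objective would have.

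## 3 Theoretical Results

### 3.1 Randomized tripartite MP-GNNs

A tripartite layer updates, in order, the quadratic nodes, the constraint nodes, the quadratic nodes again, and the variable nodes. An update applies a continuous map to the node's state and to weighted sums $\sum_{o'}w_{o,o'}F(h_{o'})$, where $o'$ ranges over neighbors of one type, $h_{o'}$ is the state of $o'$, and $F$ is continuous. Nodes of the same type share their maps. We make two standard additions.

**Definition 2 (Randomized tripartite MP-GNNs).** In a *randomized tripartite MP-GNN*, each update also receives a fresh $\mathcal N(0,1)$ sample and the sum of the states over each of the three node sets. After designated layers, one coordinate of the variable states is read out as a *candidate* in $\mathbb R^n$.

Wu et al. (2025) use these three sums in their readout layer. Here they are available throughout, as with a virtual node.

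### 3.2 Global approximation of non-convex QCQPs

Fix a normalized instance and a level $\theta\in[-2,2]$. Put $M=m+2$ and consider the system $q_i(x)\le0$, $i\in[M]$, where

$$q_i=f_i\ \ (i\in[m]),\qquad q_{m+1}=f_0-\theta,\qquad q_{m+2}(x)=\tfrac12(\|x\|^2-1). \tag{3.1}$$

Appendix A.2 defines a randomized procedure $\mathrm{Trial}(a)$ with a parameter $\beta\ge1$. It starts from an *anchor* $a\in\mathbb R^n$ and produces a point $x$, a positive semidefinite matrix $\Gamma$ that is never stored, and a vector $z$. Conditionally on $(x,\Gamma)$, the vector $z$ has law $\mathcal N(0,\Gamma)$.

**Lemma 1.** *Let $x^*$ solve (3.1), and suppose $\|x^*-a\|\le1$. With probability at least $11/16$, $\mathrm{Trial}(a)$ satisfies $\operatorname{tr}\Gamma\le58$ and*

$$\max_{i\in[M]}q_i(x)\le\frac{\ln(4M+4)+2}{\beta}+2\beta\,(x^*-a)^\top\Gamma(x^*-a). \tag{3.2}$$

If the trial fails to solve the system approximately, the last term in (3.2) must be large. Then $z$, whose typical length is $O(1)$, has a noticeable component along the unknown direction $x^*-a$. A short step along $z$ therefore brings the anchor closer to $x^*$ with constant probability. This can happen only $O(\varepsilon^{-2}\log m)$ times in a row, which leads to the main theorem.

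**Theorem 1.** *There is a fixed finite list of randomized tripartite layers, of hidden dimension at most $C$ and with at most $C$ adjustable scalars, that has the following property. For all $m,n\ge1$ and $\varepsilon\in(0,1]$, there is a network made of at most*

$$C\big(\ln(2m)/\varepsilon\big)^8\ln(2n)$$

*layers from the list such that, on every feasible normalized QCQP with $m$ constraints and at most $n$ variables,*

$$\mathbb P\{\text{some candidate is an }\varepsilon\text{-solution}\}\ge(2m)^{-C/\varepsilon^2}.$$

*The scalars depend only on $m$ and $\varepsilon$.*

The probability is over the noise alone, so the guarantee holds for every instance. The proof is in Appendix A.

Now run the network $\lceil(2m)^{C/\varepsilon^2}\ln(1/\eta)\rceil$ times independently. Return the $\varepsilon$-feasible candidate with the smallest objective, or report infeasibility if there is none. Since a layer costs $O(|\mathcal I|)$ operations, we obtain the following.

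**Corollary 1.** *For $\eta\in(0,1/2]$, this algorithm uses $(2m)^{O(1/\varepsilon^2)}\,|\mathcal I|\ln(2n)\ln(1/\eta)$ operations. On a feasible normalized QCQP, it returns an $\varepsilon$-solution with probability at least $1-\eta$. If no $\varepsilon$-feasible point exists, it always reports infeasibility.*

This covers feasibility, optimal value and optimal solution. By compactness, an infeasible instance has no $\varepsilon$-feasible point once $\varepsilon$ is small, and the $\varepsilon$-solutions of a feasible instance approach its optimal set as $\varepsilon\to0$.

If only the objective is non-convex and $f_i(0)\le-\rho\le-\varepsilon$ for all $i\in[m]$, the output can be made exactly feasible. By convexity, $(1-\varepsilon/\rho)x$ is feasible for any $\varepsilon$-solution $x$, and its objective is at most $\Phi_{\rm opt}+\varepsilon+2\varepsilon/\rho$.

### 3.3 The exponent cannot be improved

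Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\delta>0$, no randomized algorithm distinguishes satisfiable formulas from at most $(1-\delta)$-satisfiable ones in time $O(2^{\delta N})$.

**Theorem 2.** *Assume randomized Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no randomized algorithm finds $\varepsilon$-solutions of feasible normalized QCQPs with probability $2/3$ in time $m^{c/\varepsilon^2}\,\mathrm{poly}(n)$.*

### 3.4 Networks without randomness

We measure deterministic networks by the bijective pebble game (Hella, 1996), played on the variables and constraints of two instances with $k$ pairs of pebbles. In each round, Spoiler lifts a pair and Duplicator chooses a bijection between the instances. Spoiler then places the pair on an element and its image. Duplicator loses if the pebbled elements differ in type, in equalities, or in a coefficient that they index. The instances are *$k$-equivalent* if Duplicator can play forever.

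This is the equivalence tested by the folklore Weisfeiler–Leman test of dimension $k-1$. A deterministic network whose states and messages involve at most $k$ indices cannot separate $k$-equivalent instances (Geerts and Reutter, 2022). The tripartite MP-GNN has $k=3$.

**Definition 3 (Required order).** Let $k(m,\varepsilon)$ be the least $k\ge1$ with the following property. If $\mathcal I,\bar{\mathcal I}$ are $k$-equivalent normalized QCQPs with $m$ constraints and any number of variables, and $x^*$ is feasible for $\mathcal I$, then $\bar{\mathcal I}$ has an $\varepsilon$-feasible point $\bar x$ with $\bar f_0(\bar x)\le f_0(x^*)+\varepsilon$.

Wu et al. (2025, Lemma 1) prove such a transfer of solutions for convex instances. The next theorem gives its cost without convexity.

**Theorem 3.** *For all $m\ge1$ and $\varepsilon\in[0,1]$,*

$$c\min\{m,\varepsilon^{-2}\}\le k(m,\varepsilon)\le\min\{m+3,\ C\varepsilon^{-2}\ln(2m)\}.$$

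*In particular, $k(m,0)=\Theta(m)$.*

Theorems 2 and 3 are proved in Appendix C.

## 4 Discussions

The error in Theorem 1 is additive and is measured after normalization. It says little about constraints whose natural scale is far below $\varepsilon$, such as $|x_j|\le n^{-1/2}$. Some such restriction is necessary, since enforcing this box exactly would give an approximation scheme for Max-Cut on bounded-degree graphs, which is APX-hard. For fixed $m$ and very small $\varepsilon$, the algebraic methods remain faster.

The constant in our exponent is large, and we make no claim about practical running time or about training. The layers are explicit maps built from arithmetic, $\exp$, square roots and $\max$. We count these operations and Gaussian samples at unit cost. Appendix A.3 comments on finite precision.

## 5 Conclusions

With node noise and global sums, the tripartite architecture approximates global optima of normalized non-convex QCQPs at constant width and polylogarithmic depth. The number of runs it needs is independent of the dimension, and its exponent is optimal under Gap-ETH. Two questions remain: whether the factor $\log m$ in Theorem 3 is necessary, and whether a similar network needs only $\mathrm{poly}(1/\varepsilon)$ runs when $m$ is fixed.

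## A Detailed proof of main theorem

### A.1 Sketch of the proof

1. A trial walks away from the anchor in small symmetric steps, each chosen to keep a soft maximum of the constraints small.
2. Each step does nearly as well as a step along $x^*-a$. This gives Lemma 1.
3. With constant probability, a trial either succeeds or brings the anchor closer to $x^*$.
4. Every operation involved takes a constant number of tripartite layers.

### A.2 The trial procedure

Write $Q^{m+1}=Q^0$ and $Q^{m+2}=I$, so that $Q^i$ is the Hessian of $q_i$. For all $i\in[M]$,

$$\|\nabla q_i(x)\|\le\|x\|+1,\qquad|q_i(x)|\le\tfrac12\|x\|^2+\|x\|+2. \tag{A.1}$$

Set

$$T=\lceil196\beta^2\rceil,\qquad L=100\beta,\qquad K=\big\lceil200\beta^2\ln\big(n(1200\beta^2)^4\big)\big\rceil.$$

$\mathrm{Trial}(a)$ starts at $x_0=a$. At a point $x_t$, define

$$s_{t,i}=q_i(x_t)-\Big(1-\frac tT\Big)q_i(a),\qquad Z_t=1+\sum_ie^{\beta s_{t,i}},\qquad\pi_{t,i}=\frac{e^{\beta s_{t,i}}}{Z_t},$$

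$$g_{t,i}=\nabla q_i(x_t),\qquad H_t=\sum_i\pi_{t,i}\Big(\tfrac12Q^i+2\beta g_{t,i}g_{t,i}^\top\Big).$$

For $t=0,\dots,T-1$, draw $\zeta_t\sim\mathcal N(0,I)$ and put

$$d_t=\operatorname{proj}\big((I-H_t/L)^K\zeta_t\big),\qquad x_{t+1}=x_t+d_t/\sqrt T.$$

The trial returns $x=x_T$ and

$$z=\frac1{\sqrt T}\sum_{t<T}\sum_i\sqrt{\pi_{t,i}}\,\big(\xi_{t,i}g_{t,i}+\xi'_{t,i}g_{0,i}\big),$$

where the $\xi_{t,i},\xi'_{t,i}$ are further independent standard Gaussians. They do not affect the walk. Conditionally on the walk, we therefore have $z\sim\mathcal N(0,\Gamma)$, where

$$\Gamma=\frac1T\sum_{t<T}\Gamma_t,\qquad\Gamma_t=\sum_i\pi_{t,i}\big(g_{t,i}g_{t,i}^\top+g_{0,i}g_{0,i}^\top\big).$$

We use two propositions, which are proved in Appendix B. The first is a variant of the usual analysis of the power method (Kuczyński and Woźniakowski, 1992).

**Proposition 1 (Power method on the ball).** *Let $H$ be a symmetric $n\times n$ matrix with $\|H\|\le L$, and let $0<\alpha\le1\le L$. Put $\nu=\alpha/(12L)$, and let $K\ge(2L/\alpha)\ln(n/\nu^4)$. For $\zeta\sim\mathcal N(0,I)$, the vector $d=\operatorname{proj}((I-H/L)^K\zeta)$ satisfies*

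$$\mathbb E[d^\top Hd]\le\min\{0,\lambda_{\min}(H)\}+\alpha.$$

**Proposition 2 (Implementation).** *$\mathrm{Trial}(a)$ can be carried out by $O(TK)$ layers of constant hidden dimension. They come from a fixed finite list whose only adjustable scalars are $\beta$ and $T$.*

We also record the effect of the final projection.

**Lemma 2.** *Let $0\le\gamma\le1$. If $q_i(x)\le\gamma$ for all $i\in[M]$, then $\operatorname{proj}(x)$ is $4\gamma$-feasible and $f_0(\operatorname{proj}(x))\le\theta+4\gamma$.*

*Proof.* The last constraint gives $\|x\|\le1+\gamma$, so projection moves $x$ by at most $\gamma$. By (A.1), all gradients have norm at most $3$ along the way. ∎

### A.3 Proof of main theorem

*Proof of Theorem 1.* Set

$$\gamma=\frac\varepsilon5,\qquad\beta=\frac{2(\ln(4M+4)+2)}\gamma,\qquad\sigma^2=\frac\gamma{4\beta},\qquad S=\Big\lfloor\frac{1000}{\sigma^2}\Big\rfloor+1.$$

For each level $\theta\in\gamma\mathbb Z\cap[-2,2]$, the network sets $a=0$ and repeats the following $S$ times. It runs $\mathrm{Trial}(a)$, emits $\operatorname{proj}(x)$ as a candidate, and replaces $a$ by $a+\sigma z/1000$.

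We have $\beta=O(\ln(2m)/\varepsilon)$ and $S=O(\ln(2m)/\varepsilon^2)$. By Proposition 2, the depth is $O(STK/\gamma)=O(\beta^5\gamma^{-2}\ln(2n\beta))$, which is within the stated bound.

Since $|f_0|\le3/2$ on the ball, some level satisfies $\Phi_{\rm opt}\le\theta\le\Phi_{\rm opt}+\gamma$. Fix this level and an optimal solution $x^*$, which solves (3.1). Say that a trial *succeeds* if $\max_iq_i(x)\le\gamma$. By Lemma 2, its candidate is then an $\varepsilon$-solution. Say that a trial *advances* if the anchor update reduces $\|x^*-a\|^2$ by at least $\sigma^2/1000$.

Suppose that $r=x^*-a$ has norm at most $1$ at the start of a trial. Condition on a walk that satisfies the conclusions of Lemma 1 but does not succeed. Then (3.2) gives $\gamma<\gamma/2+2\beta r^\top\Gamma r$, so $r^\top\Gamma r>\sigma^2$. Since $z\sim\mathcal N(0,\Gamma)$ and $\operatorname{tr}\Gamma\le58$,

$$\mathbb P\{\langle z,r\rangle\ge\sigma\}>0.158,\qquad\mathbb P\{\|z\|^2>1000\}\le0.058.$$

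Hence, with probability at least $1/10$,

$$\Big\|r-\frac{\sigma z}{1000}\Big\|^2\le\|r\|^2-\frac{2\sigma^2}{1000}+\frac{\sigma^2}{1000}.$$

A trial that starts with $\|r\|\le1$ thus succeeds or advances with conditional probability at least $\frac{11}{16}\cdot\frac1{10}\ge\frac1{15}$.

Initially $\|r\|=\|x^*\|\le1$, and this bound persists while all trials advance. By induction, with probability at least $15^{-S}$, either some trial succeeds or all $S$ trials advance. The latter is impossible, because $S\sigma^2/1000>1$. Finally, $15^{-S}\ge(2m)^{-C/\varepsilon^2}$. ∎

**Remark (Finite precision).** Outside an event of probability $15^{-S}/2$, all Gaussian samples have size $\mathrm{poly}(\beta,\log n)$. All vectors in the procedure then have norm at most $2^{\mathrm{poly}(\beta,\log n)}$. Each step has a Lipschitz constant of the same form, since $\operatorname{proj}$ and the maps from $s$ to $\pi_i$ and $\sqrt{\pi_i}$ are Lipschitz. So $\mathrm{poly}(\beta,\log n)$ bits suffice if the network is run with accuracy $\varepsilon/2$.

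## B Proof of statements used in Section A

### B.1 Proof of Lemma 1

Put $r=x^*-a$. Since $\|x^*\|,\|r\|\le1$, we have $\|a\|\le2$. By (A.1), $|q_i(a)|\le6$ and $\|g_{0,i}\|\le3$. Write $\mathbb E_t$ for expectation conditional on $\zeta_0,\dots,\zeta_{t-1}$.

**The walk stays bounded.** The vector $d_t$ is an odd function of $\zeta_t$, and $\|d_t\|\le1$. Thus $\mathbb E_td_t=0$, and $x_t-a$ is a martingale with $\mathbb E\|x_T-a\|^2\le1$. Let $\tau$ be the first time at which $\|x_t-a\|>4$, or $\infty$ if there is none. Doob's inequality gives $\mathbb P\{\tau\le T\}\le1/16$.

For $t<\tau$ we have $\|x_t\|\le6$. Since $\sum_i\pi_{t,i}\le1$,

$$\|g_{t,i}\|\le7,\qquad\|H_t\|\le\tfrac12+98\beta\le L,\qquad\operatorname{tr}\Gamma_t\le58. \tag{B.1}$$

**One step of the potential.** Let $t<\min\{\tau,T\}$. As $q_i$ is quadratic,

$$\Delta_i:=s_{t+1,i}-s_{t,i}=\frac{\langle g_{t,i},d_t\rangle}{\sqrt T}+\frac{\frac12d_t^\top Q^id_t+q_i(a)}T.$$

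Both numerators have absolute value at most $7$. From $T\ge196\beta^2$ we get

$$|\beta\Delta_i|\le1,\qquad\beta^2\Delta_i^2\le\frac{2\beta^2\langle g_{t,i},d_t\rangle^2}T+\frac1{2T}.$$

Apply $e^y\le1+y+y^2$, which holds for $|y|\le1$, to $y=\beta\Delta_i$. The terms linear in $d_t$ have mean zero, so

$$\frac{\mathbb E_tZ_{t+1}}{Z_t}\le1+\frac\beta T\Big(\mathbb E_t[d_t^\top H_td_t]+\sum_i\pi_{t,i}q_i(a)\Big)+\frac1{2T}. \tag{B.2}$$

**Comparison with the direction $r$.** Proposition 1 with $\alpha=1/\beta$, together with $\|r\|\le1$, gives

$$\mathbb E_t[d_t^\top H_td_t]\le r^\top H_tr+1/\beta.$$

Expanding $q_i$ around $a$ and using $q_i(x^*)\le0$ gives

$$\tfrac12r^\top Q^ir+q_i(a)=q_i(x^*)-\langle g_{0,i},r\rangle\le2\beta\langle g_{0,i},r\rangle^2+\frac1{8\beta}.$$

Consequently,

$$r^\top H_tr+\sum_i\pi_{t,i}q_i(a)\le2\beta\,r^\top\Gamma_tr+\frac1{8\beta}.$$

Substituting into (B.2), we obtain

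$$\mathbb E_tZ_{t+1}\le Z_t\exp\Big(\frac{2\beta^2r^\top\Gamma_tr+2}T\Big).$$

**Conclusion.** The process

$$Y_t=Z_t\exp\Big(-\frac1T\sum_{t'<t}\big(2\beta^2r^\top\Gamma_{t'}r+2\big)\Big),$$

stopped at $\tau$, is a nonnegative supermartingale with $Y_0=M+1$. By Markov's inequality, with probability at least $1-\frac1{16}-\frac14=\frac{11}{16}$ we have both $\tau>T$ and $Y_T\le4(M+1)$. On this event, (B.1) gives $\operatorname{tr}\Gamma\le58$. Since $s_{T,i}=q_i(x_T)$, we also have

$$\beta\max_iq_i(x_T)\le\ln Z_T\le\ln(4M+4)+2+2\beta^2r^\top\Gamma r.\qquad∎$$

### B.2 Proof of Proposition 1

Put $\mu=\min\{0,\lambda_{\min}(H)\}$, $\rho=1-\mu/L\in[1,2]$ and $y=(I-H/L)^K\zeta$. Let $P$ project onto the eigenspaces of $H$ with eigenvalues above $\mu+\alpha/2$. Let $\zeta^{(1)}$ be the component of $\zeta$ along a fixed bottom eigenvector.

With probability at least $1-2\nu$, we have $|\zeta^{(1)}|\ge\nu$ and $\|\zeta\|^2\le n/\nu$. Assume this event. Then $\max\{1,\|y\|\}\ge\nu\rho^K$: for $\mu<0$ this follows from the bottom component, and for $\mu=0$ it is trivial. On the range of $P$, the eigenvalues of $I-H/L$ lie in $[0,\rho(1-\alpha/(4L))]$. Therefore

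$$\|Pd\|^2\le e^{-K\alpha/(2L)}\,n/\nu^3\le\nu.$$

If $\mu\le-\alpha/2$, then $\|y\|\ge\nu\rho^K\ge\nu e^{K\alpha/(4L)}\ge1$, so $\|d\|=1$. Otherwise $\mu+\alpha/2>0$. In both cases $(\mu+\alpha/2)\|d\|^2\le\mu+\alpha/2$, and hence

$$d^\top Hd\le(\mu+\alpha/2)\|d\|^2+2L\|Pd\|^2\le\mu+\alpha/2+2L\nu.$$

Outside the event, $d^\top Hd\le L\le\mu+2L$. The expectation is thus at most $\mu+\alpha/2+6L\nu=\mu+\alpha$. ∎

### B.3 Proof of Proposition 2

We store vectors on the variable nodes and numbers indexed by $i\in[m]$ on the constraint nodes. Every node keeps its input feature and a copy of each global scalar, including $\theta$ and $t/T$.

For numbers $\omega_i$, write $Q(\omega)=\sum_{i\in[m]}\omega_iQ^i$. Let $\psi$ be a stored vector, and let $\phi$ be a symmetric array stored on the quadratic nodes. With the weights of Section 2.2, the four sub-layers can deliver:

1. $\psi_j+\psi_k$ to $v_{jk}$, including when $j=k$;
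2. $\sum_{j,k}Q^i_{jk}\phi_{jk}$ and $(p^i)^\top\psi$ to $c_i$;
3. $W_{jk}=(2-\mathbf 1_{j=k})\,Q(\omega)_{jk}$ to $v_{jk}$;
4. $\sum_i\omega_ip^i_j$ and, if $v_{jk}$ sends $W_{jk}\phi_{jk}$, also $2\sum_kQ(\omega)_{jk}\phi_{jk}$ to $u_j$.

Given vectors $x,y$, item 1 lets $v_{jk}$ form

$$\phi_{jk}=\tfrac12\big[(x_j+x_k)(y_j+y_k)-(x_jy_j+x_ky_k)\big]=\tfrac12(x_jy_k+x_ky_j).$$

Item 2 then gives $x^\top Q^iy$ at $c_i$, and hence $q_i(x)$ and $\langle\nabla q_i(x),y\rangle$. Items 3 and 4, applied to $\phi_{jk}=y_j+y_k$ and to $\phi_{jk}=1$, give

$$(Q(\omega)y)_j=\sum_kQ(\omega)_{jk}(y_j+y_k)-y_j\sum_kQ(\omega)_{jk}.$$

In particular, they give $\sum_i\omega_i\nabla q_i(x)$.

For $q_{m+1}$, the same computations use the node features in place of edge weights and a global sum in place of a constraint node. For $q_{m+2}$, only inner products are needed. Inner products, norms and $Z_t$ are global sums.

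It follows that $O(1)$ layers compute $\pi_t$, one increment of $z$, or one product

$$H_ty=\tfrac12\sum_i\pi_{t,i}Q^iy+2\beta\sum_i\pi_{t,i}\langle g_{t,i},y\rangle g_{t,i}.$$

The variable nodes supply $\zeta_t$, and the constraint nodes supply $\xi_{t,i},\xi'_{t,i}$ for $i\in[m]$. For the two remaining indices, we sum fresh samples over the variable nodes and divide by the square root of their number. Each node stores $O(1)$ numbers, and all iterations use the same maps. ∎

## C Proof of theorems in Sections 3.3 and 3.4

### C.1 Proof of Theorem 2

Papadimitriou and Yannakakis (1991) give gap-preserving reductions of linear size from Max-3SAT to bounded-degree Max-Cut. Gap-ETH therefore yields constants $D$ and $\delta\in(0,1)$ with the following property. On $N$-vertex graphs of degree at most $D$, no randomized algorithm finds a cut within $\delta N$ of the maximum in time $O(2^{\delta N})$.

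Put $\eta=\delta/(2D)$ and $B=\lfloor\eta^4/(12\varepsilon^2)\rfloor$. Take $\varepsilon\le\eta$ so small that $B\ge2/\delta$. Then $B\ge\eta^4/(24\varepsilon^2)$.

Given such a graph, with Laplacian $\Lambda$, let $n=N$ and $f_0(x)=-x^\top\Lambda x/(4D)$. Split the vertices into $\lceil N/B\rceil$ groups of size at most $B$, and let $(l,j)$ denote vertex $j$ of group $l$. For every $s\in\{\pm1\}^{\lceil N/B\rceil}$ and $h\in\{\pm1\}^B$, impose

$$\tfrac12\sum_{l,j}s_lh_j\big(x_{l,j}^2-1/N\big)\le0.$$

The instance is normalized, and $m=O(2^{N/B})$ for fixed $\varepsilon$. For each $\chi\in\{\pm1\}^N$, the point $\chi/\sqrt N$ is feasible and has objective $-\mathrm{cut}(\chi)/(DN)$.

Let $x$ be an $\varepsilon$-solution, and put $e_{l,j}=x_{l,j}^2-1/N$. Maximize the constraints over $s$ and average over $h$. Khintchine's inequality gives

$$2\varepsilon\ge\sum_l\mathbb E_h|\langle h,e_l\rangle|\ge\sum_l\frac{\|e_l\|}{\sqrt3}\ge\frac{\|e\|_1}{\sqrt{3B}}.$$

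Let $\chi=\operatorname{sign}(x)$, with ties broken arbitrarily. Then $\|x-\chi/\sqrt N\|^2\le\|e\|_1\le\eta^2$. Since $f_0$ is $1$-Lipschitz on the ball, $\mathrm{cut}(\chi)$ is within $DN(\varepsilon+\eta)\le\delta N$ of the maximum.

For $c=\delta\eta^4/48$, building the instance and running the supposed algorithm take time $2^{\delta N/2}\mathrm{poly}(N)$. This is a contradiction. ∎

### C.2 Proof of the upper bounds in Theorem 3

Let $\mathcal I,\bar{\mathcal I}$ be $k$-equivalent, and let $x^*$ be feasible for $\mathcal I$.

**Compatible arrays.** Fix a winning position for Duplicator with at least three unused pairs of pebbles. Call two tuples of length at most three *matched* if adding them to the position keeps it winning. Call an array on $\mathcal I$ and an array on $\bar{\mathcal I}$ *compatible* if they agree on all matched tuples. Compatible scalars are equal.

The coefficient arrays, the identity matrix and the indicators of pebbled elements are compatible. Compatibility is preserved by entrywise functions, by limits, by permuting indices or adding dummy ones, and by extending the position. It is also preserved by summing over an index, because Duplicator's bijection pairs up the terms.

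Hence products and traces of matrices preserve compatibility. So does any continuous function of a symmetric matrix, by polynomial approximation on an interval that contains both spectra.

**The bound $m+3$.** Pebble all constraints of $\mathcal I$, and number those of $\bar{\mathcal I}$ accordingly. Consider the matrices

$$A_i=\begin{pmatrix}Q^i&p^i\\(p^i)^\top&2b^i\end{pmatrix}\quad(0\le i\le m),\qquad E=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Their blocks are compatible, so every word in them has the same trace in both instances. Two tuples of real symmetric matrices with equal traces of all words are simultaneously orthogonally similar (Procesi, 1976). The similarity fixes $E$, so up to sign it has the form $\operatorname{diag}(U,1)$. Thus $\bar f_i(Ux)=f_i(x)$ for all $i$ and $x$, and we take $\bar x=Ux^*$.

**The bound $C\varepsilon^{-2}\ln(2m)$.** Form the system (3.1) in both instances with $\theta=f_0(x^*)$. Put

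$$\gamma=\varepsilon/20,\qquad\ell=\ln(4M),\qquad\delta=\gamma^2/\ell,\qquad k=\lceil9/\delta\rceil+4.$$

We maintain a winning position with $t$ pairs of pebbles and compatible anchors $a,\bar a$ such that $r=x^*-a$ satisfies $\|r\|^2\le1-t\delta/9$. We start from $t=0$ and $a=\bar a=0$. Write $g_i=\nabla q_i(a)$, so that $\|g_i\|\le3$.

*Case 1: $\langle g_i,r\rangle^2>\delta$ for some $i$.* Pebble constraint $i$, or any element if $i>m$. The vectors $g_i$ and $\bar g_i$ become compatible, where $\bar g_i$ is the gradient at $\bar a$ of the corresponding function of $\bar{\mathcal I}$. Add $\lambda g_i$ to $a$ and $\lambda\bar g_i$ to $\bar a$, where $\lambda=\langle g_i,r\rangle/\|g_i\|^2$. This reduces $\|r\|^2$ by more than $\delta/9$.

If Case 1 does not apply, then $rr^\top$ lies in the compact convex set

$$\mathcal K=\big\{X\succeq0:\ \operatorname{tr}X\le1,\ \ g_i^\top Xg_i\le\delta,\ \ q_i(a)+\tfrac12\langle Q^i,X\rangle\le\sqrt\delta\ \ \ \forall i\in[M]\big\}.$$

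Let $X$ be its element of least Frobenius norm. Optimality gives $r^\top Xr\ge\|X\|_F^2$.

We claim that $X$ is compatible with some $\bar X$ in the corresponding set $\bar{\mathcal K}$. Let $V(Y)$ be the sum of the squared violations, at $Y$, of the linear inequalities that define $\mathcal K$. Let $X_\lambda$ minimize $\|Y\|_F^2+\lambda V(Y)$ over $Y\succeq0$, and define $\bar V$ and $\bar X_\lambda$ likewise. Both minimizers are limits of projected gradient descent from $0$ with a common small step. Each step preserves compatibility, since projection onto the semidefinite cone is a continuous matrix function. So $X_\lambda$ and $\bar X_\lambda$ are compatible.

From $\|X_\lambda\|_F^2+\lambda V(X_\lambda)\le\|X\|_F^2$ we get $X_\lambda\to X$ as $\lambda\to\infty$. Compatibility gives $\|\bar X_\lambda-\bar X_{\lambda'}\|_F=\|X_\lambda-X_{\lambda'}\|_F$, so $\bar X_\lambda$ also converges. Its limit $\bar X\succeq0$ is compatible with $X$ and satisfies $\bar V(\bar X)=V(X)=0$. This proves the claim.

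*Case 2: $r^\top Xr>\delta$.* The columns $y_j$ of $X^{1/2}$ satisfy

$$\sum_j\langle y_j,r\rangle^2>\delta\ge\delta\sum_j\|y_j\|^2.$$

Choose $j$ with $\langle y_j,r\rangle^2>\delta\|y_j\|^2$, and pebble variable $j$. Updating the anchors along the resulting compatible columns, as in Case 1, reduces $\|r\|^2$ by more than $\delta$.

*Case 3: $r^\top Xr\le\delta$.* Then $\|\bar X\|_F^2=\|X\|_F^2\le\delta$. Obtain $Y$ from $\bar X$ by setting all eigenvalues above $\gamma/\ell$ to zero. The removed trace is at most $\delta\ell/\gamma=\gamma$. Hence, for all $i$,

$$\bar q_i(\bar a)+\tfrac12\langle\bar Q^i,Y\rangle\le\tfrac32\gamma,\qquad\bar g_i^\top Y\bar g_i\le\delta.$$

Let $\zeta\sim\mathcal N(0,I)$ and $y=Y^{1/2}\zeta$. For symmetric $A$, the Gaussian chaos bound (Boucheron et al., 2013, Section 2.4) states that

$$\mathbb P\big\{\zeta^\top A\zeta-\operatorname{tr}A>2\|A\|_F\sqrt\ell+2\|A\|\ell\big\}\le e^{-\ell}.$$

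For $A=Y^{1/2}\bar Q^iY^{1/2}$, we have $\|A\|_F\le\|Y\|_F\le\sqrt\delta$ and $\|A\|\le\gamma/\ell$, so the threshold is at most $4\gamma$. Also $\mathbb P\{\langle\bar g_i,y\rangle>\sqrt2\gamma\}\le e^{-\ell}$. By a union bound, with probability at least $1/2$,

$$\bar q_i(\bar a+y)\le\tfrac32\gamma+2\gamma+\sqrt2\gamma\le5\gamma\qquad\forall i\in[M].$$

Lemma 2 now gives the required point $\bar x$.

Cases 1 and 2 occur at most $9/\delta$ times in total, so Case 3 is reached with three pairs of pebbles to spare. ∎

### C.3 Proof of the lower bound in Theorem 3

We use the construction of Atserias and Dawar (2019, Section 3.2). For every large $N$, it gives two systems of three-variable linear equations over $\mathbb F_2$ with these properties:

- Each has $\Theta(N)$ variables and equations, and no fewer equations than variables.
- One is satisfiable. In the other, no assignment satisfies more than $3/4$ of the equations.
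- Duplicator wins the bijective game with $\Omega(N)$ pebbles on their incidence structures.

Given one such system, let $D$ be its total number of variables and equations. Create a block $(y_{v,0},y_{v,1})$ for each variable $v$. For each equation $e$, create a block $(y_{e,\alpha})$ indexed by its four satisfying assignments $\alpha$. The QCQP has variables $x=y/\sqrt D$, objective zero, and the following constraints:

- $y\ge0$, and every block sums to $1$;
- $\sum_{\alpha:\alpha_v=1}y_{e,\alpha}=y_{v,1}$ whenever $v$ occurs in $e$;
- $\frac12(1-\|x\|^2)\le0$.

Write each equality as two inequalities, and scale the linear constraints so that their nonzero coefficients in $x$ are $\pm\frac12$. The instance is normalized and has at most $13D$ constraints.

We may assume that $\min\{m,\varepsilon^{-2}\}$ is large, since otherwise the bound is trivial. Choose $N=\Theta(\min\{m,\varepsilon^{-2}\})$ such that $13D\le m$ and $\eta:=2\varepsilon\sqrt D\le10^{-4}$. Pad with constraints $0\le0$ until there are $m$.

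Apart from the quadratic constraint and the padding, each variable or constraint of the QCQP is an element of the system together with a tag from a fixed finite set. Its coefficients are determined by tags, equalities and incidences. Duplicator's strategy therefore lifts, and the two QCQPs are $\Omega(N)$-equivalent.

The satisfiable system gives a feasible QCQP, with a single $1$ in each block of $y$. Suppose that the other QCQP had an $\varepsilon$-feasible point. Its linear constraints hold within $\eta$ in terms of $y$, so every block has $\ell_1$-norm at most $1+9\eta$.

Assign $v=1$ exactly when $y_{v,1}\ge1/2$. If $y_{e,\alpha}\ge0.9$, the consistency constraints force this assignment to agree with $\alpha$, so it satisfies $e$. Hence at least a quarter of the equation blocks, and at least an eighth of all blocks, have $\ell_\infty$-norm below $0.9$. Applying $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$ in each block gives

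$$\|x\|^2\le(1+9\eta)^2\Big(1-\frac1{80}\Big)<0.99.$$

This contradicts $\|x\|^2\ge1-2\varepsilon\ge1-\eta$. Thus $k(m,\varepsilon)=\Omega(N)$. ∎
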